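# Sharp Roughness Thresholds for Geodesic Minimal Spanning Trees on Group Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract**

*The geodesic minimal spanning tree (GMST) method of Costa and Hero estimates the dimension and entropy of a smooth manifold from spanning trees on subsamples, with edge lengths taken from the ISOMAP graph. We determine how much smoothness it needs when the manifold is the orbit of a signal in Hilbert space under a compact connected Lie group of dimension $m\ge2$. For an injective orbit map with Hölder exponent $s$, the threshold is $s=1/2$ for abelian groups and $s=2/3$ for all others. Above the threshold we prove a Beardwood–Halton–Hammersley law, valid for most neighborhood radii in a slowly shrinking range and in an explicit window of scales. It yields $m$, and the entropy of a continuous positive density up to an additive constant. At the threshold, for any such radii fixed in advance, we construct a signal whose GMST grows as in dimension $m+1$ at every subsample size. This holds along an infinite sequence of database sizes, up to an arbitrarily slowly growing factor.*

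## 1. Introduction

The translates or rotations of a fixed image are among the simplest examples of a signal manifold. They are often not smooth. Shifting an image with a sharp edge by $\theta$ moves it by about $|\theta|^{1/2}$ in $L^2$ [8, 19]. For textured images the exponent can vary with both direction and scale.

Costa and Hero [6] estimate the dimension $m$ of a signal manifold in three steps. They compute ISOMAP graph distances [18] on a database of $n$ signals, build minimal spanning trees (MSTs) on random subsamples of size $p$, and fit the law $p^{(m-\gamma)/m}$ to the tree lengths, where $\gamma$ is the edge exponent. Their analysis assumes a smooth isometric or conformal embedding.

Related work falls into three groups. The first extends the limit theory of entropic graphs to general differentiable submanifolds [7, 14]. There short chords and short geodesics agree to first order, and the geodesic step is now often omitted [4, 10]. The second treats fractal supports with the ambient distance. Schweinhart [16] showed that the MST then finds the Hausdorff dimension of an Ahlfors regular measure, which on a rough manifold need not be the number of parameters. The third studies geodesic distances themselves, either when they are finite [1, 3] or after smoothing and renormalizing the images [8]. To our knowledge, the behavior of the GMST on a manifold that is only Hölder continuous has not been determined.

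We determine it for orbits of compact connected Lie groups. Suppose that moving the parameter by $r$ moves the signal by at least $cr^t$ and at most $Cr^s$. The choice $t=1$ is always available for an injective orbit map.

First, the GMST has the correct growth law if $s/t>1/2$ for an abelian group, or $s/t>2/3$ for a nonabelian one (Thm. 1). It then recovers $m$ even when the Hausdorff dimension is larger. Second, neither threshold can be lowered or attained, for any group (Thm. 2). Third, for nonabelian groups and $(s,t)=(1/2,1)$, one signal defeats all radii that are not too small, including radii chosen from the data (Thm. 3).

The two mechanisms behind our examples are known from the growth of product sets in groups. Tao [17, Thm. 1.9 and Examples 1.10–1.11] shows that the growth degree can fall with scale in an abelian group and rise with scale in the Heisenberg group. Our contribution is to find the scales at which Hölder continuity permits each effect, to realize both by orbits in Hilbert space, and to prove a limit law between those scales.

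The scope is restricted to noiseless samples from a group orbit and to the $\epsilon$-rule for the neighborhood graph. Thm. 1 omits a vanishing fraction of radii. Thm. 2 holds along a subsequence, for radii fixed in advance to within a factor of two. The lower bounds concern the GMST, not all possible estimators.

Sec. 2 describes the setting. Sec. 3 proves the limit law, and Sec. 4 turns it into an estimator. Sec. 5 constructs the examples, and Sec. 6 applies the results to images.

## 2. Background

### 2.1 Two Examples

This subsection is informal and is not used in the proofs.

Give a circle the distance $|x|+\operatorname{dist}(x,\epsilon\mathbb Z)^s$, and join points at distance at most $\epsilon$. One edge can jump by $\epsilon$ or creep by about $\epsilon^{1/s}$. Creeping across one period costs $\epsilon^{2-1/s}$. The graph therefore sees a tube of that circumference, and at smaller scales it sees one dimension too many. The tube shrinks to a curve only if $s>1/2$.

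Next consider rotations of space. Suppose that turning about two of the axes has a Lipschitz cost, while turning about the third has an $s$-Hölder cost. A graph path of length $r$ can turn directly about the third axis by $r\epsilon^{1/s-1}$. A commutator of the other two rotations turns about it by $r^2$. For $r>\epsilon^{1/s-1}$ the commutator wins and balls have volume $r^4$, again one dimension too many.

Both effects are absent when $\epsilon^{2-1/s}\ll r\ll\epsilon^{1/s-1}$. Such $r$ exist exactly when $s>2/3$.

### 2.2 Lie Group Setting

Let $G$ be a compact connected Lie group of dimension $m\ge2$, with Lie algebra $\mathfrak g$ and a bi-invariant Riemannian metric $d$ of total volume one. Write $|g|=d(g,1)$, and let $\log g$ be a shortest vector with exponential $g$. Put

$$\chi=\begin{cases}0,&G\text{ abelian},\\ 1,&\text{otherwise},\end{cases}\qquad q_G=\frac{1+\chi}{2+\chi}.$$

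The exponential map is 1-Lipschitz, and $d(e^ue^v,e^{u+v})\le C\chi|u||v|$ for $|u|,|v|\le1$. Let $T=\sum|v_i|$. Telescoping gives, uniformly in $k$,

$$d\big(e^{v_1}\cdots e^{v_k},e^{\sum v_i}\big)\le C\chi T^2,\qquad \Big|\log(e^{v_1}\cdots e^{v_k})-\sum v_i\Big|\le C\chi T^2, \tag{1}$$

where the second bound requires $T$ to be below a fixed small constant.

Let $G$ act continuously by linear isometries on a Hilbert space. A *signal* is a vector $I$ in that space. Its orbit map is $\varphi(g)=gI$ and its *displacement* is $\rho(g)=\|gI-I\|$.

We call a continuous function $w\ge0$ on $G$ a *gauge* if $w(1)=0$, $w(g^{-1})=w(g)$ and $w(gh)\le w(g)+w(h)$. We identify it with the distance $w(x^{-1}y)$. Thus $\rho$ is a gauge, and $\|\varphi(x)-\varphi(y)\|=\rho(x^{-1}y)$.

**Definition 1.** For $0<s\le t\le1$, a signal has *type $(s,t)$* if, for some $A\ge1$,

$$A^{-1}|g|^t\le\rho(g)\le A|g|^s\qquad(g\in G).$$

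For $t=1$ the lower bound is equivalent to injectivity of $\varphi$. Indeed, a small $g$ has a power $g^k$, with $k\le C/|g|$, outside a fixed neighborhood of the identity. Injectivity then gives $c\le\rho(g^k)\le k\rho(g)$.

To a radius $\epsilon<1$ we attach the quantities

$$\lambda=\epsilon^{1-1/t},\qquad \Lambda=\epsilon^{1-1/s},\qquad \ell_-=\epsilon\Lambda/\lambda,\qquad \ell_+=\lambda(\lambda/\Lambda)^\chi .$$

Then $\epsilon\le\ell_-$ and $\ell_+\le\lambda$. The ratio $\ell_+/\ell_-=\epsilon^{(1+\chi)/s-(2+\chi)/t}$ diverges as $\epsilon\to0$ if and only if $s/t>q_G$.

### 2.3 Geodesic Distances and Spanning Trees

Let $X_1,\dots,X_n$ be i.i.d. on $G$ with a continuous positive density $f$. We observe $Y_i=\varphi(X_i)$. Join two observations when $\|Y_i-Y_j\|\le\epsilon$, give the edge that length, and let $D_\epsilon$ be the shortest path distance.

Fix $0<\gamma<m$ and put $\alpha=(m-\gamma)/m$. The GMST length of a subsample is the minimum of $\sum_e D_\epsilon(e)^\gamma$ over its spanning trees. Let $\bar L_p$ be the average of this length over any prescribed number of uniformly random $p$-element subsets, drawn independently of the data. As in the algorithm of [6], $D_\epsilon$ is computed once from the whole database. We write $\bar L_p^{\,w}$ when a gauge $w$ replaces $D_\epsilon$.

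A sequence $\epsilon_n\to0$ is *admissible* if $n\epsilon_n^{m/s}$ grows at least like a positive power of $n$. Constants $c,C$, and those implied by $\asymp$, never depend on $n$, $p$ or $\epsilon$.

An *$\epsilon$-chain* for $g$ is a factorization $g=g_1\cdots g_k$ with every $\rho(g_i)\le\epsilon$. Its cost is $\sum\rho(g_i)$. The infimal cost $\rho_\epsilon(g)$ is a gauge. It satisfies $\rho_\epsilon\ge\rho$, with equality where $\rho\le\epsilon$. Merging adjacent factors whose costs sum to at most $\epsilon$ does not increase the cost, so we may restrict to chains with

$$k-1\le 2\,\mathrm{cost}/\epsilon. \tag{2}$$

The next lemma is the discretization argument of Bernstein et al. [3]. Put $\eta_n=\log^{-2}(1/\epsilon_n)$ and $\epsilon'=(1-2\eta_n)\epsilon$.

**Lemma 1.** *For admissible $\epsilon_n$ there are events $\Omega_n$ with $P(\Omega_n)\to1$, depending on the signal only through $A$ and $s$, on which*

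$$\rho_\epsilon\le D_\epsilon\le(1+6\eta_n)\rho_{\epsilon'}$$

*for all pairs of samples and all $\epsilon\ge\epsilon_n/2$.*

*Proof.* Let $\Omega_n$ be the event that the sample is $(\eta_n\epsilon_n/2A)^{1/s}$-dense in $(G,d)$. Admissibility and a union bound over a net give $P(\Omega_n)\to1$. The lower bound holds because graph paths are chains.

For the upper bound, take an $\epsilon'$-chain between two samples that satisfies (2). Move each interior vertex to a sample within $\rho$-distance $\eta_n\epsilon$. Every link now has length at most $\epsilon$. The cost has grown by at most $2\eta_n\epsilon(k-1)$, which is at most $6\eta_n$ times the original cost once $\eta_n\le1/8$. ∎

For $p$ points and a gauge $w$, let $\kappa(r)$ count the components of the graph joining pairs at $w$-distance at most $r$. Kruskal's algorithm (cf. [2]) and a packing argument give, for the MST length $L^w$,

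$$L^w=\int_0^\infty\gamma r^{\gamma-1}(\kappa(r)-1)\,dr,\qquad \kappa(r)\le\min\Big\{p,\frac1{\operatorname{vol}\{w\le r/2\}}\Big\}. \tag{3}$$

**Lemma 2.** *(i) Let $V(r)/r^m$ be positive and nondecreasing, and let $V(r_p)=1/p$. Suppose that $w\le R$ and that $\operatorname{vol}\{w\le r/2\}\ge V(r)/B$ for $r\le R$, with $B\ge1$. Then $\bar L^{\,w}_p\le CBp\,r_p^\gamma$.*

*(ii) Suppose that $p\operatorname{vol}\{w\le r_p\}\le u$ for all $p$ in a subset of $\{2,\dots,n\}$. Then, with probability at least $1-Cu$, we have $\bar L^{\,w}_p\ge p\,r_p^\gamma/6$ for all these $p$.*

*Proof.* For (i), split the integral in (3) at $r_p$ and use $\kappa(r)\le Bp(r_p/r)^m$ on $[r_p,R]$.

For (ii), let $k=\lceil p/2\rceil$ and call an edge short if its length is at most $r_p$. Removing leaves one at a time shows that a given forest with $k$ edges has only short edges with probability at most $(u\max f/p)^k$. There are at most $(ep)^k$ such forests on a subsample. So, except with probability $(Cu)^k$, its MST has at least $\lfloor p/2\rfloor\ge p/3$ edges that are not short. By Markov's inequality, half or more of the subsamples are exceptional with probability at most $2(Cu)^k$. Sum over $p$. ∎

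## 3. Entropic Graph Estimators on Rough Orbits

### 3.1 The Local Norm

A rough orbit need not have tangent spaces. We replace the Riemannian metric by a convexification of $\rho$ at scale $\epsilon$, analogous to the stable norm of a periodic metric [5].

Call $v\in\mathfrak g$ a *step* if $|v|=|e^v|$ and $\rho(e^v)\le\epsilon$. Define

$$N_\epsilon(v)=\inf\Big\{\sum a_i\rho(e^{v_i}):\ v=\sum a_iv_i,\ a_i\ge0,\ v_i\text{ steps}\Big\},\qquad \nu_\epsilon=\operatorname{vol}\{N_\epsilon\le1\}.$$

**Lemma 3.** *For a signal of type $(s,t)$ and small $\epsilon$, the function $N_\epsilon$ is a norm, and*

$$c\lambda|v|\le N_\epsilon(v)\le C\Lambda|v|,\qquad \rho_\epsilon(g)\le C\Lambda|g|+\epsilon. \tag{4}$$

*If $\min\{\rho_\epsilon(g),N_\epsilon(\log g)\}\le r\le c\lambda$, then*

$$|\rho_\epsilon(g)-N_\epsilon(\log g)|\le C\big(\ell_-+\chi r^2/\ell_+\big). \tag{5}$$

*Proof.* Every step satisfies $|v|\le C\rho(e^v)^{1/t}\le C\rho(e^v)/\lambda$. Every vector of length at most $(\epsilon/A)^{1/s}=A^{-1/s}\epsilon/\Lambda$ is a step. These two facts give (4). The function $N_\epsilon$ is even and sublinear by definition, so it is a norm.

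Suppose $\rho_\epsilon(g)\le r$. A nearly optimal chain $g=\prod e^{v_i}$ has $\sum|v_i|\le Cr/\lambda$. By (1) and (4),

$$N_\epsilon(\log g)\le\rho_\epsilon(g)+C\chi\Lambda r^2/\lambda^2 .$$

Suppose instead that $N_\epsilon(\log g)\le r$. Take a nearly optimal representation $\log g=\sum a_iv_i$. By Carathéodory's theorem for cones, applied to the vectors $(v_i,\rho(e^{v_i}))\in\mathfrak g\times\mathbb R$, we may assume it has at most $m+1$ terms. Put $g'=\prod(e^{v_i})^{\lfloor a_i\rfloor}$. Rounding changes the sum by at most $C\epsilon/\lambda$, so (1) gives $d(g,g')\le C(\epsilon/\lambda+\chi r^2/\lambda^2)$. Applying (4) to $g'^{-1}g$ yields

$$\rho_\epsilon(g)\le N_\epsilon(\log g)+C\Lambda(\epsilon/\lambda+\chi r^2/\lambda^2)+\epsilon .$$

Whichever of the two quantities is smaller, the corresponding inequality proves (5). ∎

A small increase in $\epsilon$ can admit a new shortcut and change $N_\epsilon$ abruptly. This happens for few radii.

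**Lemma 4.** *There are sets $E_n\subset[\epsilon_n,2\epsilon_n]$ of length $(1-o(1))\epsilon_n$, independent of $f$, such that $N_\epsilon\le N_{\epsilon'}\le(1+o(1))N_\epsilon$ uniformly for $\epsilon\in E_n$.*

*Proof.* Put $U_n=\log(1/\epsilon_n)$. The norms decrease as $\epsilon$ grows, so $\log\nu_\epsilon$ is nondecreasing. By (4) it is $O(U_n)$ on $[\epsilon_n/2,2\epsilon_n]$. Hence

$$\int_{\epsilon_n}^{2\epsilon_n}\log\frac{\nu_\epsilon}{\nu_{\epsilon'}}\,\frac{d\epsilon}{\epsilon}\le C\eta_nU_n=\frac{C}{U_n}.$$

Let $E_n$ be the set where $\log(\nu_\epsilon/\nu_{\epsilon'})\le U_n^{-1/2}$. Markov's inequality gives its length.

Let $B'\subset B$ be the unit balls of $N_{\epsilon'}$ and $N_\epsilon$, and suppose $B\not\subset(1+\tau)B'$. Some linear form is at most $1$ on $B'$ and has its maximum over $B$, exceeding $1+\tau$, at a point $x$. With $a=\tau/(2+2\tau)$, the form exceeds $1$ on $(1-a)x+aB\subset B$. Thus $\nu_{\epsilon'}\le(1-a^m)\nu_\epsilon$. For fixed $\tau>0$ and large $n$ this is impossible on $E_n$. ∎

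### 3.2 A Beardwood–Halton–Hammersley Theorem for Rough Orbits

Given a norm $N$ on $\mathfrak g$, add the origin to a Poisson process of intensity $y/\operatorname{vol}\{N\le1\}$, and join points at $N$-distance at most one. Let $\theta_N(y)$ be the expected reciprocal size of the component of the origin.

The origin is isolated with probability $e^{-y}$. The intensity times $\theta_N(y)$ is the number of finite components per unit volume, which packing bounds by $1/\operatorname{vol}\{N\le1/2\}$. Hence $e^{-y}\le\theta_N(y)\le\min(1,2^m/y)$, and

$$\beta(N)=\int_0^\infty\gamma u^{\gamma-1}\theta_N(u^m)\,du$$

lies between two positive constants depending only on $m$ and $\gamma$. Put $\beta_\epsilon=\beta(N_\epsilon)\nu_\epsilon^{-\gamma/m}$. This number does not depend on $f$ or $p$.

**Theorem 1.** *Let the signal have type $(s,t)$ with $s/t>q_G$. Let $\epsilon_n$ be admissible and let $\epsilon=\epsilon(n)\in E_n$. Choose $p=p(n)$ so that $\ell=(p\nu_\epsilon)^{-1/m}$ satisfies*

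$$\ell/\ell_-\to\infty,\qquad \ell\log(1/\epsilon)/\ell_+\to0. \tag{6}$$

*Then $p\to\infty$, $p=o(n)$, and*

$$\frac{\bar L_p}{\beta_\epsilon\,p^{(m-\gamma)/m}}\longrightarrow\int_Gf^\alpha\qquad\text{in probability.}$$

The scale $\ell$ is the typical length of a tree edge. The proof uses local Poisson approximation, as in [2, 13]. The norms $N_\epsilon$ need not converge and may become arbitrarily eccentric, so each estimate must be uniform in the norm.

*Proof of Thm. 1:* Write $N=N_\epsilon$ and $U=\log(1/\epsilon)$. By (4), $c(\lambda/\ell)^m\le p\le C(\Lambda/\ell)^m$. Hence $p\to\infty$ and $p=o(\epsilon^{-m/s})=o(n)$.

Let $w$ be either $\rho_\epsilon$ or $\rho_{\epsilon'}$. Each subsample is i.i.d., and MST length is monotone in the edge lengths. By Lemma 1 it therefore suffices to prove, for one i.i.d. sample of size $p$,

$$E\Big|\frac{L^w}{p\ell^\gamma}-\beta(N)\int f^\alpha\Big|\to0. \tag{7}$$

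Lemmas 3 and 4 and condition (6) show that, uniformly for $\ell\le r\le U\ell$,

$$\min\{w(g),N(\log g)\}\le r\quad\Longrightarrow\quad|w(g)-N(\log g)|=o(r). \tag{8}$$

The vectors involved have Euclidean length $O(U\ell/\lambda)=o(1)$, so the Jacobian of the exponential map on them is $1+o(1)$. Consequently

$$\operatorname{vol}\{w\le u\ell\}=(1+o(1))\,u^m/p\qquad\text{uniformly for }1\le u\le U. \tag{9}$$

*Long edges.* By (9), a maximal $U\ell/8$-separated subset of $(G,w)$ has at most $p$ points. The ball of radius $U\ell/8$ about each is empty with probability at most $e^{-cU^m}$. If none is empty, every point of $G$ is within $U\ell/4$ of the sample. Any two points of $G$ are joined by links of $w$-length at most $\epsilon\le U\ell/2$, so in that case $\kappa(U\ell)=1$.

By (4), both $p$ and the largest possible value of $L^w/(p\ell^\gamma)$ are $e^{O(U)}$. Since $m\ge2$, the exceptional event contributes $o(1)$ to (7). For $2\le u\le U$, (3) and (9) give $\kappa(u\ell)\le Cpu^{-m}$. So for fixed $u_0\ge2$, the range $r>u_0\ell$ in (3) contributes at most $Cu_0^{\gamma-m}+o(1)$ to $E L^w/(p\ell^\gamma)$.

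*Short edges.* Fix $u>0$. Replacing one point changes $\kappa(u\ell)$ by at most two plus its old and new degrees. These degrees have bounded second moments by (9). The Efron–Stein inequality gives $\operatorname{Var}\kappa(u\ell)=O(p)$.

The mean $E\kappa(u\ell)/p$ is the expected reciprocal size of the component of $X_1$. Fix an integer $k$ and condition on $X_1=x$. Discard all points outside $x\exp\{N\le(ku+1)\ell\}$. By (8), every point within $k$ edges of $x$ is retained, so the reciprocal size changes by at most $1/k$.

Rescale the retained points to the vectors $\ell^{-1}\log(x^{-1}X_j)$. Their expected number is bounded, and $f$ is uniformly continuous. They are therefore within $o(1)$ in total variation of a Poisson process of intensity $f(x)/\nu_\epsilon$ on $\{N\le ku+1\}$. For two vectors $a,b$ in this ball, (1) and (4) give

$$N\big(\log(e^{-\ell a}e^{\ell b})-\ell(b-a)\big)\le C\chi\Lambda\ell^2/\lambda^2=o(\ell).$$

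By (8), the corresponding points are at $w$-distance $\ell(N(b-a)+o(1))$. For small $\delta$, the expected number of pairs with $|N(b-a)-u|\le\delta$, including pairs containing the origin, is $O(\delta)$ whatever the norm. So the graph agrees with the Poisson graph with probability $1-o(1)$. Letting $k\to\infty$ and using the variance bound, we obtain

$$E\Big|\frac{\kappa(u\ell)}p-\int f(x)\,\theta_N(f(x)u^m)\,dx\Big|\to0 .$$

Integrate against $\gamma u^{\gamma-1}du$ on $[0,u_0]$ by bounded convergence. Then let $u_0\to\infty$, using the bound for long edges and $\theta_N(y)\le2^m/y$. Since $\int_0^\infty\gamma u^{\gamma-1}\theta_N(fu^m)\,du=\beta(N)f^{-\gamma/m}$, this proves (7). ∎

## 4. GMST Algorithm

The volume $\nu_\epsilon$ is unknown, but a suitable subsample size can be read off the trees.

1. Choose a target edge length $\ell_*$ satisfying (6), for example $\sqrt{\ell_-\ell_+}$. The choice $\sqrt\epsilon$ works for every group if $s=t$, or if $t=1$ and $s>2/3$.
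2. Let $\hat p\ge2$ be the least power of two with $\bar L_p\le p\,\ell_*^\gamma$.
3. Output $\hat m=\gamma\big/\big(1-\log_2(\bar L_{2\hat p}/\bar L_{\hat p})\big)$, or an arbitrary value if this is undefined.

**Corollary 1.** *Under the assumptions of Thm. 1 on the signal and radius, $\hat m\to m$ in probability. Moreover, in probability,*

$$\frac m\gamma\log\frac{\bar L_{\hat p}}{\hat p^{\,\alpha}}-\frac m\gamma\log\beta_\epsilon\ \longrightarrow\ H_\alpha(f)=\frac1{1-\alpha}\log\int_Gf^\alpha .$$

*Proof.* Let $p_*=1/(\nu_\epsilon\ell_*^m)$ and fix a small $u>0$. Apply Lemma 2(ii) with $w=\rho_\epsilon\le D_\epsilon$ and $r_p=7^{1/\gamma}\ell_*$. By (9), with probability at least $1-Cu$ no $p\le up_*$ passes the test in step 2. By Thm. 1, for a large constant $C_0$, the power of two in $[C_0p_*,2C_0p_*)$ passes with probability tending to one.

Thus, with probability at least $1-Cu-o(1)$, $\hat p$ is one of a bounded number of deterministic values comparable to $p_*$. Apply Thm. 1 to each of them and to its double, and let $u\to0$. ∎

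The entropy is thus determined up to an offset that depends on the signal and the radius but not on $f$. A similar offset occurs in [6] for isometric embeddings of unknown scale.

## 5. Sharpness of the Thresholds

### 5.1 Lacunary Signals

Fix a faithful finite-dimensional unitary representation $\pi$ of $G$. Each unit vector $u$ defines a matrix coefficient $\phi(g)=\langle\pi(g)u,u\rangle$ and a real linear form $\xi(v)=-i\langle d\pi(v)u,u\rangle$. These forms span $\mathfrak g^*$, because $d\pi$ is injective.

If $G$ is abelian, choose $u$ so that $\phi$ is a nontrivial character, and put $\psi=1$ and $\zeta=0$. Otherwise choose two unit vectors, giving pairs $(\phi,\xi)$ and $(\psi,\zeta)$, such that $\zeta$ does not vanish on $[\mathfrak g,\mathfrak g]$ and $\xi$ is linearly independent of $\zeta$.

The squared displacement of the tensor power $u^{\otimes j}$ is $2\operatorname{Re}(1-\phi^j)$. Since $|\phi|\le1$ and $|\phi(e^v)-e^{i\xi(v)}|\le C\chi|v|^2$, we have

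$$\big|2\operatorname{Re}(1-\phi(e^v)^j)-|1-e^{ij\xi(v)}|^2\big|\le C\chi j|v|^2, \tag{10}$$

and likewise for $(\psi,\zeta)$.

Fix $q\in[q_G,1)$ and let $\mathbb D=\{1,2,4,\dots\}$. For $J\subset\mathbb D$, an orthogonal direct sum gives a signal with displacement $\rho[J]$, where

$$\rho[J]^2=\|\pi-\mathrm{Id}\|_{HS}^2+\sum_{j\in J}\frac{2\operatorname{Re}(1-\phi^j)}{j^{2q}}+\sum_{j\in\mathbb D}\frac{2\operatorname{Re}(1-\psi^j)}{j^{2q}} .$$

Put $W_J(x)^2=\sum_{j\in J}j^{-2q}|1-e^{ijx}|^2$. The first term of $\rho[J]^2$ is comparable to $|g|^2$, and $\sum_{j\in\mathbb D}j^{1-2q}<\infty$ when $\chi=1$. So (10) gives, for $v=\log g$ and uniformly in $J$,

$$\rho[J](g)\asymp|v|+W_J(\xi(v))+W_{\mathbb D}(\zeta(v)).$$

Splitting the sum at $j=1/|x|$ shows that $W_J(x)\le C|x|^q$. All these signals therefore have type $(q,1)$, with a common constant $A$.

Now let $J=J_0\cup\{K,2K,4K,\dots\}$, where $J_0$ is finite and $K\in\mathbb D$ exceeds its elements. Put $h=2\pi/K$ and $\|x\|_h=\operatorname{dist}(x,h\mathbb Z)$. The part of $W_J^2$ with $j\ge K$ is $h$-periodic, so it is at most $C\|x\|_h^{2q}$. Its term with $j\|x\|_h\in(\pi/2,\pi]$ gives a matching lower bound. The part from $J_0$ is $O(x^2)$. Hence

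$$\rho[J](g)\asymp|v|+\|\xi(v)\|_h^q+|\zeta(v)|^q, \tag{11}$$

with constants depending on $J_0$ but not on $K$.

### 5.2 Volumes of Geodesic Balls

We need a version with a cutoff of the step-two ball–box estimate from sub-Riemannian geometry [12].

**Lemma 5.** *Let $\chi=1$, let $w$ be a gauge and let $\tau\ge0$. Suppose that $w(e^y)\le B(|y|+\tau)$ for $y\in\ker\zeta$, and that $w(g)\le B\tau$ for $|g|\le\tau^2$. Then $w(g)\le CB(|g|^{1/2}+\tau)$ on $G$.*

*Proof.* Write $\zeta=\langle Z,\cdot\rangle$. The skew form $\zeta([a,b])=\langle[Z,a],b\rangle$ is nonzero and vanishes when $a=Z$. So there are $a,b\in\ker\zeta$ with $\zeta([a,b])=1$.

Let $\tau^2<|g|\le c$, and write $\log g=y\pm z^2[a,b]$ with $y\in\ker\zeta$. The element

$$g'=e^ye^{\pm za}e^{zb}e^{\mp za}e^{-zb}$$

satisfies $w(g')\le CB|g|^{1/2}$ and $|g'^{-1}g|\le C|g|^{3/2}\le|g|/2$. Repeat with $g'^{-1}g$ until the remainder has size at most $\tau^2$. If $\tau=0$, pass to the limit by continuity. The costs are bounded by a geometric series. Finally, every element of $G$ is a product of boundedly many elements of size at most $c$. ∎

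For $q_G\le s/t<1$, define the *profile* $V_\epsilon$ as the continuous piecewise power function with $V_\epsilon(\lambda)=1$ and the following exponents.

| Range of $r$ | $(0,\epsilon]$ | $[\epsilon,\ell_-]$ | $[\ell_-,\ell_+]$ | $[\ell_+,\infty)$ |
|---|---|---|---|---|
| Exponent | $m_0$ | $m+1$ | $m$ | $m+1$ |

Here $m_0=\big(m+(1+\chi)(t/s-1)\big)/t$. Changing $\epsilon$ or $r$ by a bounded factor changes $V_\epsilon(r)$ by a bounded factor.

**Lemma 6.** *Let $s/t=q$ and $\rho=\rho[J]^t$, with $J$ as in (11). There is $c_0>0$, depending on $J_0$ but not on $K$, with the following property. If $\epsilon$ is small and $c_1\epsilon^{1/t}\le h\le c_0\epsilon^{1/t}$ for a fixed $c_1>0$, then*

$$\rho_\epsilon\le C\lambda,\qquad\operatorname{vol}\{\rho_\epsilon\le r\}\asymp V_\epsilon(r)\quad(0<r\le\lambda).$$

*The constants may depend on $J_0$ and $c_1$ but not on $K$.*

*Proof.* First let $t=1$, so that $s=q$ and $\lambda=1$. Put

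$$\mu(r)=\min(r^{1/q},r/\Lambda),\qquad\sigma(r)=\mu(r)+\chi r^2,$$

$$Q(r)=\{v:\ |v|\le r,\ \|\xi(v)\|_h\le\sigma(r),\ |\zeta(v)|\le\sigma(r)\}.$$

We show that $\exp Q(cr)\subset\{\rho_\epsilon\le r\}\subset\exp Q(Cr)$ for $r$ below a fixed constant.

*Outer inclusion.* Take a chain for $g$ with steps $v_i$ and costs $\rho_i$, where $\sum\rho_i\le2r$. By (11), $\sum|v_i|\le Cr$ and

$$\sum\big(\|\xi(v_i)\|_h+|\zeta(v_i)|\big)\le C\sum\rho_i^{1/q}\le Cr\min(r,\epsilon)^{1/q-1}=C\mu(r).$$

Since $\sigma(r)/r$ is nondecreasing, (1) gives $\log g\in Q(Cr)$.

*Inner inclusion.* For $y\in\ker\xi\cap\ker\zeta$, subdividing $y$ and using (11) gives $\rho_\epsilon(e^y)\le C|y|$. Fix $x\in\ker\zeta$ with $\xi(x)=1$. By (11), $\rho(e^{hx})\le Ch\le\epsilon$ if $c_0\le1$ is small enough. Hence $\rho_\epsilon(e^{khx})\le C|k|h$ for all integers $k$.

For $r\le1$, each $v\in Q(r)$ can be written as $y+khx+v'$, with $y$ as above, $|y|+|k|h\le Cr$ and $|v'|\le C\sigma(r)$. By (1), $e^v$ is within $C\sigma(r)$ of $e^ye^{khx}$. Therefore $\rho_\epsilon\le Cr$ on $\exp Q(r)$, provided that

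$$|g|=O(\sigma(r))\quad\Longrightarrow\quad\rho_\epsilon(g)=O(r). \tag{12}$$

This implication holds with $\mu$ in place of $\sigma$. For $r\ge\epsilon$ it follows from (4). For $r\le\epsilon$, split $g$ into boundedly many factors of displacement at most $r$. This proves (12) if $\chi=0$. It also proves (12) if $\chi=1$ and $r\le\tau:=1/\Lambda$, since then $r^2\le\mu(r)$.

Let $\chi=1$ and $r\ge\tau$. Because $q\ge2/3$, we have $h\le\epsilon\le\tau^2=\mu(\tau)$. Every $y\in\ker\zeta$ with $|y|\le\tau$ thus lies in $Q(\tau)$, and $\rho_\epsilon(e^y)\le C\tau$ by the case already proved. Subdividing longer vectors verifies the first hypothesis of Lemma 5, and (12) at $r=\tau$ gives the second. So $\rho_\epsilon(g)\le C(|g|^{1/2}+\tau)$. This proves (12) for $r\ge\tau$, and also $\rho_\epsilon\le C$.

If $\chi=0$, then $h\le\epsilon\le1/\Lambda=\sigma(1)$. So $Q(1)$ is the whole unit ball, and again $\rho_\epsilon\le C$.

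*Volume.* Counting periods in the coordinate $\xi$ gives, for $r\le1$,

$$\operatorname{vol}Q(r)\asymp r^{m-1-\chi}\,\sigma(r)^\chi\,\min\{r,\ \sigma(r)(1+r/\epsilon)\}.$$

For $r\le\epsilon$ this is of order $r^{m_0}$. For $\epsilon\le r\le\ell_+$ it is of order $\Lambda^{-\chi}r^m\min(1,r/\ell_-)$. For $\ell_+\le r\le1$ it is of order $r^{m+1}$. These are the pieces of $V_\epsilon$.

*General $t$.* Put $R=\rho[J]$ and $\delta=\epsilon^{1/t}$. The $\epsilon$-chains of $\rho=R^t$ are the $\delta$-chains of $R$. If $R(g)\le\delta$, then $\rho_\epsilon(g)=R_\delta(g)^t$. Otherwise let $k\ge2$ be the least number of factors in a chain for $g$. By (2), $\rho_\epsilon(g)\asymp k\epsilon$ and $R_\delta(g)\asymp k\delta$.

Thus $\rho_\epsilon\asymp\Psi(R_\delta)$, where $\Psi(r)=\max(r^t,\lambda r)$. The map $\Psi$ carries the points $\delta,\ell_-,\ell_+,1$ for type $(q,1)$ and radius $\delta$ to the points $\epsilon,\ell_-,\ell_+,\lambda$ for type $(s,t)$ and radius $\epsilon$. It divides the first exponent of the profile by $t$ and preserves the others. ∎

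### 5.3 The Lower Bound

**Theorem 2.** *Let $q_G\le s/t<1$, let $\epsilon_n$ be admissible, and let $\omega_n\to\infty$ arbitrarily slowly. Define $r_p$ by $V_{\epsilon_n}(r_p)=1/p$. There are a signal of type $(s,t)$ and a sequence $n_i\to\infty$ with the following property. For every continuous positive density $f$, with probability tending to one along $n=n_i$,*

$$\omega_n^{-1}\,p\,r_p^\gamma\le\bar L_p\le\omega_n\,p\,r_p^\gamma$$

*simultaneously for all $2\le p\le n$ and all $\epsilon\in[\epsilon_n,2\epsilon_n]$. In particular, for $(s,t)=(q_G,1)$,*

$$\omega_n^{-1}\le\bar L_p\big/p^{(m+1-\gamma)/(m+1)}\le\omega_n .$$

*Proof of Thm. 2:* Let $q=s/t$. Schoenberg [15] proved that the $t$-th power of a Hilbert space distance is again a Hilbert space distance for $0<t\le1$. So $(G,\rho[J]^t)$ embeds isometrically in a Hilbert space. Left translations extend to affine isometries of the closed affine hull of the image, and they fix its Haar barycenter. With that point as origin, $\rho[J]^t$ is the displacement of a signal. It has type $(s,t)$, with $A$ independent of $J$.

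We build $J$ in stages. Suppose a finite set $J_{i-1}\subset[1,M_{i-1}]$ has been chosen, starting from the empty set and $M_0=1$. Let $c_0$ be the constant of Lemma 6 for this finite set. For large $n$ choose $K\in\mathbb D$ with $K>M_{i-1}$ and

$$\tfrac12c_0(\epsilon_n/4)^{1/t}\le2\pi/K\le c_0(\epsilon_n/4)^{1/t}.$$

Put $\tilde\rho=\rho[J_{i-1}\cup\{K,2K,\dots\}]^t$. Lemma 6 applies to $\tilde\rho_\epsilon$ for all $\epsilon\in[\epsilon_n/4,4\epsilon_n]$, with the profile $V_{\epsilon_n}$ and a constant $C_i\ge1$ independent of $n$.

Fix $n=n_i>n_{i-1}$ so large that $\log\omega_n\ge iC_i$. Frequencies above $M$ contribute at most $CM^{-2q}$ to any $\rho[J]^2$, while $\rho[J](g)\ge c|g|$. We can therefore choose $M_i\ge K$ so that altering frequencies above $M_i$ changes $\tilde\rho$ by at most a factor of two on $\{|g|\ge n^{-3}\}$. Set $J_i=J_{i-1}\cup(\mathbb D\cap[K,M_i])$. The final signal has displacement $\rho=\rho[\bigcup_i J_i]^t$.

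Let $n=n_i$. With probability tending to one, $\Omega_n$ holds and the samples are at least $n^{-3}$ apart in $d$. Then $\tilde\rho/2\le\rho\le2\tilde\rho$ on all sample pairs. For $\epsilon\in[\epsilon_n,2\epsilon_n]$, the neighborhood graph of $\rho$ consequently lies between those of $\tilde\rho$ at radii $\epsilon_n/2$ and $4\epsilon_n$. Lemma 1, applied to $\tilde\rho$, gives

$$\tfrac12\,\tilde\rho_{4\epsilon_n}\le D_\epsilon\le4\,\tilde\rho_{\epsilon_n/4}.$$

Apply Lemma 2(i) to $\tilde\rho_{\epsilon_n/4}$. Apply Lemma 2(ii) to $\tilde\rho_{4\epsilon_n}$, with radii $r_p/(iC_i)$ and $u=1/i$. Outside a further event of probability $C/i$, the ratio $\bar L_p/(pr_p^\gamma)$ and its reciprocal are then bounded, for all $p$ and $\epsilon$, by a fixed polynomial in $iC_i$. This is less than $\omega_n$ for large $i$.

For $(s,t)=(q_G,1)$ we have $\ell_-=\ell_+$, $\lambda=1$ and $m_0=m+1$. Hence $V_{\epsilon_n}(r)=r^{m+1}$, which gives the last assertion. ∎

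The theorem has two consequences.

#### 5.3.1 At and Below the Threshold

If $s/t=q_G$, every exponent of the profile is at least $m+1$. On the event in Thm. 2,

$$\frac{\bar L_{p_2}}{\bar L_{p_1}}\ge\omega_n^{-2}\Big(\frac{p_2}{p_1}\Big)^{1-\gamma/(m+1)}\qquad\text{for all }2\le p_1<p_2\le n .$$

Whenever $\log(p_2/p_1)/\log\omega_n\to\infty$, the slope between $p_1$ and $p_2$ is thus asymptotically at least that of dimension $m+1$. This includes subsample sizes chosen from the data. A signal of type $(q_Gt,t)$ also has type $(s,t)$ for every smaller $s$, so the same example covers all $s/t\le q_G$.

#### 5.3.2 Above the Threshold

If $q_G<s/t<1$, the example has the growth law of dimension $m$ exactly when the edge scale $r_p$ lies in $[\ell_-,\ell_+]$. Neither end of the window (6) can be moved outward by a power of $\epsilon$.

### 5.4 Data-Dependent Radii

**Theorem 3.** *For nonabelian $G$ there is a signal of type $(1/2,1)$ with the following property. For every continuous positive $f$, every admissible $\epsilon_n$ and every $\omega_n\to\infty$, with probability tending to one,*

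$$\omega_n^{-1}(\log p)^{-2\gamma/(m+1)}\le\bar L_p\big/p^{(m+1-\gamma)/(m+1)}\le C$$

*simultaneously for all $2\le p\le n$ and all $\epsilon\ge\epsilon_n$.*

*Proof of Thm. 3:* Take

$$\rho^2=\|\pi-\mathrm{Id}\|_{HS}^2+\sum_{k\ge1}2^{-k}k^{-2}\,2\operatorname{Re}(1-\psi^{2^k}).$$

The errors in (10) sum to $O(|v|^2)$. Arguing as in Sec. 5.1, for small $v$ and $z=|\zeta(v)|$ we get

$$c\Big(|v|+\frac{z^{1/2}}{\log(1/z)}\Big)\le\rho(e^v)\le C\big(|v|+z^{1/2}\big).$$

So the signal has type $(1/2,1)$, and $\operatorname{vol}\{\rho\le r\}\le Cr^{m+1}\log^2(1/r)$ for $r\le1/2$.

By subdivision, $\rho_\epsilon(e^y)\le C|y|$ on $\ker\zeta$ for every $\epsilon$. Lemma 5 with $\tau=0$ gives $\rho_\epsilon(g)\le C|g|^{1/2}$. Since $e^v$ is within $Cz$ of $e^y$, where $y$ is the projection of $v$ on $\ker\zeta$, it follows that $\rho_\epsilon(e^v)\le C(|v|+z^{1/2})$. Hence $\rho_\epsilon\le C$ and $\operatorname{vol}\{\rho_\epsilon\le r\}\ge cr^{m+1}$ for $r\le1$.

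On $\Omega_n$ we have $\rho\le D_\epsilon\le2\rho_{\epsilon_n/2}$ for all $\epsilon\ge\epsilon_n$. Lemma 2(i) gives the upper bound. For the lower bound, apply Lemma 2(ii) to $\rho$ with radii $a(p\log^2p)^{-1/(m+1)}$, where $a=(6/\omega_n)^{1/\gamma}$. The failure probability is $O(a^{m+1}\log^2(1/a))=o(1)$. ∎

## 6. Application

Let $G$ act smoothly by isometries on a closed Riemannian manifold, such as a flat torus or a sphere. Let $I$ be a square integrable image on it that no nontrivial element of $G$ fixes.

If $I$ is the indicator of a region $S$ of finite perimeter, then $\rho(g)^2=\operatorname{vol}(gS\,\triangle\,S)\le C|g|$. Here $\rho^2$ is itself subadditive, so the argument after Definition 1 gives $\rho(g)^2\ge c|g|$. This is the simplest case $s=t=1/2$. The sampling measure is Ahlfors regular of dimension $2m$, and by [16, Thm. 3] the Euclidean MST length is of order $p^{1-\gamma/(2m)}$. By Corollary 1 the GMST recovers $m$.

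If $I$ is only known to lie in the Sobolev space $H^s$ with $s\le1$, it has type $(s,1)$. Corollary 1 applies to translations of a periodic image when $s>1/2$, and to rotations of a spherical image when $s>2/3$. No self-similarity or isotropy is needed.

By the Peter–Weyl theorem, every signal has a copy in $L^2(G)$ with the same displacement. The examples of Sec. 5 can therefore be taken to be functions on $G$. For tori they are periodic images.

## 7. Conclusion

On orbits of compact connected Lie groups, the smoothness assumption behind the GMST can be reduced to Hölder continuity with exponent above $1/2$ in the abelian case and above $2/3$ otherwise. It cannot be reduced further for radii fixed in advance. The positive result uses both features of the algorithm in [6]: distances are computed on the full database, and trees are built on much smaller subsamples.

We have not determined the thresholds when the radius may adapt to the signal, beyond the obstruction in Thm. 3. The $k$-nearest neighbor rule and manifolds without a transitive symmetry also remain open. Finite group orbits raise different issues, studied in [9].
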